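# The Worst-Case Cost of Replacing the Hessian by Gradients and Line Searches

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a nonconvex function of $n$ variables is bounded below and has a Lipschitz continuous Hessian that can be evaluated, a point with gradient norm at most $\epsilon$ can be found in $O(\epsilon^{-3/2})$ iterations. We determine the worst-case cost when the Hessian must be inferred from function values and gradients, as it is in a quasi-Newton method. Fix the initial optimality gap and the Lipschitz constants of the gradient and Hessian. For small $\epsilon$, and for $n$ at least a constant multiple of $\log^2(1/\epsilon)$, the optimal number of evaluations is $\Theta(\min\{\epsilon^{-7/4},\,n^{1/3}\epsilon^{-3/2}\})$. The lower bound holds for randomized methods, even if an entire line search counts as one evaluation. A deterministic method that uses only gradients attains it. Under similar restrictions, we also find the optimal cost when a limited number of exact Hessians is allowed.

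**Key words.** Unconstrained Optimization, Quasi-Newton Methods, Trust-Region Methods, Line-Search Methods, Lower Complexity Bounds.

## 1. Introduction

A basic task in unconstrained optimization is to find a point at which the gradient $g(x)$ of a smooth function $f:\mathbb R^n\to\mathbb R$ is small. Methods of Newton type do this with the help of the Hessian $\nabla^2f(x)$. Quasi-Newton methods use instead a matrix $B_k$ assembled from the gradients seen so far. Forming a Hessian by finite differences takes $n$ extra gradients, and the purpose of a quasi-Newton method is to approach the performance of Newton's method without paying this factor of $n$.

Gertz [8] pursues this goal by performing a Wolfe line search along each trust-region step. The line search allows a positive definite secant update at every iteration, and the resulting method converges globally when its matrices remain bounded. That analysis leaves a quantitative question open. If the update, the scaling and the radius are chosen as well as possible, and line searches cost nothing, how close can such a method come to one that knows the Hessian?

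In this paper we answer the question in the worst case. Let $L_1$ and $L_2$ be Lipschitz constants of the gradient and the Hessian, let $\Delta$ bound the initial optimality gap, and let $\epsilon$ be the gradient tolerance. Define

$$D=\frac{\Delta\sqrt{L_2}}{\epsilon^{3/2}},\qquad \kappa=\frac{L_1}{\sqrt{L_2\epsilon}}. \tag{1}$$

With a Hessian at every iteration, $O(D)$ iterations suffice [15]. Suppose that only $h$ Hessians may be evaluated. We show that the optimal number of iterations is, within absolute constant factors,

$$\Phi=\begin{cases}\min\{\sqrt\kappa\,D,\ \ n+n^{1/3}D\} & \text{if } h=0,\\[2pt] D\,\min\{\sqrt\kappa,\ n^{1/3},\ \sqrt{D/h}\,\} & \text{if } h\ge1,\end{cases} \tag{2}$$

provided that $\kappa$, $D/(1+h)$ and $n/(\log D)^2$ exceed an absolute constant. In this range, once $\kappa\ge n^{2/3}$, every quasi-Newton method loses a factor of order at least $n^{1/3}$ against the Newton bound.

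The main contribution is the lower bound. It has to remain valid for far more than $n$ iterations, during which a method could learn a fixed Hessian many times over. We therefore construct a function whose Hessian is repeatedly replaced by an independent random matrix. Each replacement uses little of the available decrease in $f$, but forces the method to solve a new sequence of linear systems.

Sections 2 and 3 describe the methods covered and the earlier results. Section 4 proves the upper bound, and Sections 5–7 prove the lower bound.

## 2. Methods and Their Cost

Unless marked otherwise, $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces. Let $\mathcal F$ be the set of twice continuously differentiable functions on $\mathbb R^n$ for which

$$\|\nabla^2f(x)\|\le L_1,\qquad \|\nabla^2f(x)-\nabla^2f(x')\|\le L_2\|x-x'\|,\qquad f(0)-\inf f\le\Delta$$

for all $x$ and $x'$. We allow $L_1=\infty$. A point is *$\epsilon$-stationary* if $\|g(x)\|\le\epsilon$.

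A method learns about $f$ through *calls*. In a call, it chooses vectors $x$ and $s$ and receives the two functions

$$\alpha\mapsto f(x+\alpha s),\qquad \alpha\mapsto g(x+\alpha s),\qquad \alpha\in\mathbb R .$$

In at most $h$ calls it may also request $\nabla^2f(x)$. Its choices and its final output are arbitrary measurable functions of the earlier replies and of a random seed. The method knows $L_1$, $L_2$, $\Delta$ and $\epsilon$, and its arithmetic and storage are unlimited.

One iteration of Algorithm 5.1 or 5.2 of [8] is one call, whenever the model and scaling matrices are computed from earlier values and gradients. This remains true if the Wolfe search is replaced by global minimization along the line. A call also determines the product $\nabla^2f(x)s$, so each inner iteration of a truncated conjugate gradient method [16] is one call.

The letters $c$ and $C$ denote positive absolute constants that may change from one occurrence to the next. Numbered constants keep their values.

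## 3. Known Complexity Bounds

The bound $O(D)$ for methods with exact Hessians is due to Nesterov and Polyak [15]. Curtis, Robinson, and Samadi [6] obtain the same order in $\epsilon$ with a trust-region method.

With gradients alone, Li and Lin [11] and Marumo and Takeda [12] obtain the dimension-free order $\epsilon^{-7/4}$ without logarithmic factors. Doikov and Grapiglia [7] reuse finite-difference Hessians and obtain the order $n^{1/2}\epsilon^{-3/2}$. Jiang, Mokhtari, and Patitucci [10] give a quasi-Newton method of order $n^{1/4}\epsilon^{-13/8}$.

Adil, Bullins, Sidford, and Zhang [1] reach the orders $n^{1/3}\epsilon^{-3/2}$ and $h^{-1/2}\epsilon^{-9/4}$, up to logarithmic factors. Mokhtari and Patitucci [13] obtain a bound of the same cube-root form by quasi-Newton techniques. The exponents in our upper bound are thus not new. We include a short proof without logarithmic factors so that the two bounds match.

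Carmon, Duchi, Hinder, and Sidford prove a lower bound of order $\epsilon^{-3/2}$ for methods that may use Hessians [4], and of order $\epsilon^{-12/7}$ for deterministic gradient methods [5]. Zhang et al. [18] prove the sharp dimension-free order $\epsilon^{-7/4}$ for randomized gradient methods. These results let the dimension grow polynomially in $1/\epsilon$, and they do not determine the dependence on $n$. The lower bounds of [3,17,19] treat the dimension as fixed. We know of no earlier lower bound that shows the factor $n^{1/3}$ to be necessary.

Our proof borrows three ideas. Functions that disclose their data in a fixed order are used in [4,5,17]. Forcing a method to solve quadratic problems one after another is the approach of [18]. Braverman, Hazan, Simchowitz, and Woodworth [2] showed that the unexplored part of a Wishart matrix remains Wishart after adaptive matrix-vector products.

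We add two ingredients. The first is a proof that many successive systems with the same Wishart matrix stay hard, even when the earlier solutions are disclosed. The second is a recursive construction that reuses its variables, and changes the matrix, at a bounded average cost in function value per system.

## 4. An Algorithm That Reuses Its Hessian Approximation

Rescaling $x$ and $f$ leaves $D$ and $\kappa$ unchanged. In this section we therefore assume that $L_2=\epsilon=1$, so that $L_1=\kappa$ and $\Delta=D$.

The inner iteration is an undamped heavy-ball iteration with averaging, as in [11,12]. We run it in a metric defined by an approximate Hessian and confine each step to a trust region of radius $\delta=1/4$. We write $\|p\|_P=(p^TPp)^{1/2}$.

**Algorithm 4.1.** *Sweep*

Input: a point $x_0$, an integer $K\ge2$ and a symmetric matrix $B\succeq-K^2I$.
$P\leftarrow B+2K^2I$; $\ p_{-1}\leftarrow0$
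**for** $k=0,\dots,K-1$
&emsp; $p_k\leftarrow p_{k-1}-P^{-1}g(x_k)$
&emsp; **if** $\|p_k\|_P>\delta$ **then return** $x_k+\min(\tfrac12,\ \delta/\|p_k\|_P)\,p_k$
&emsp; $x_{k+1}\leftarrow x_k+p_k$
**end**
**stop** with the final output $\hat x=(x_0+\dots+x_{K-1}+p_{K-1})/K$

**Lemma 1.** *Suppose that $\|\nabla^2f(x)-B\|\le K^2$ whenever $\|x-x_0\|\le1/4$. Then Algorithm 4.1 either stops with $\|g(\hat x)\|\le1$, or returns a point within distance $1/4$ of $x_0$ at which $f\le f(x_0)-1/64$.*

*Proof.* Since $P\succeq K^2I$, each step taken has length at most $\delta/K$. All the points formed, including $\hat x$, therefore lie within $\delta$ of $x_0$. On that ball, $\nabla^2f\preceq P$ and $\|\nabla^2f-P\|\le3K^2$. Write $g_i=g(x_i)=-P(p_i-p_{i-1})$.

Suppose that the algorithm returns at index $k$. Put $\sigma=\|p_k\|_P$ and $\omega=p_k^TPp_{k-1}$, so that $|\omega|\le\delta\sigma$. The error bound for the trapezoidal rule gives, for $i<k$,

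$$f(x_{i+1})-f(x_i)\le\tfrac12(g_i+g_{i+1})^Tp_i+\tfrac1{12}\|p_i\|^3=-\tfrac12(p_{i+1}-p_{i-1})^TPp_i+\tfrac1{12}\|p_i\|^3 .$$

Summing, we find $f(x_k)\le f(x_0)-\omega/2+\delta^3/12$. Also $g_k^Tp_k=\omega-\sigma^2$. With $\alpha=\min(1/2,\delta/\sigma)$, it follows that

$$f(x_k+\alpha p_k)-f(x_0)\le(\tfrac12-\alpha)\delta\sigma-\tfrac34\alpha\sigma^2+\tfrac1{12}\delta^3 .$$

The first two terms sum to at most $-3\delta^2/8$ if $\sigma\le2\delta$, and to at most $-\delta^2$ otherwise. In both cases the right side is below $-1/64$.

Suppose instead that the loop is completed. Let $\bar x$ and $\bar g$ be the averages of $x_k$ and $g_k$ over $0\le k<K$. Then $\bar g=-Pp_{K-1}/K$. Expanding each $g_k$ about $\bar x$, the linear terms cancel, and so $\|g(\bar x)-\bar g\|\le\delta^2/2$. If $\bar A$ is the mean Hessian on the segment from $\bar x$ to $\hat x$, then

$$g(\hat x)=g(\bar x)-\bar g+(\bar A-P)p_{K-1}/K .$$

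Hence $\|g(\hat x)\|\le\delta^2/2+3\delta<1$. □

The outer iteration keeps one matrix for $K^2$ sweeps.

**Algorithm 4.2.** *Outer Iteration*

Input: an integer $K\ge2$. Set $x\leftarrow0$.
**repeat** until a sweep stops
&emsp; Obtain a symmetric $B$ with $\|B-\nabla^2f(x)\|\le1$. (If $K^2\ge\kappa$, take $B=0$ instead.)
&emsp; **if** $B$ has a unit eigenvector $u$ with eigenvalue below $-K^2$ **then**
&emsp;&emsp; Choose the sign of $u$ so that $g(x)^Tu\le0$, and set $x\leftarrow x+K^2u$.
&emsp; **else**
&emsp;&emsp; Replace $x$ by the result of Algorithm 4.1, $K^2$ times in succession.
&emsp; **end if**
**end**

**Theorem 1.** *Let $\kappa\ge1$ and $D\ge\max(1,h)$. With suitable choices of $K$ and $B$, Algorithm 4.2 finds an $\epsilon$-stationary point of every $f\in\mathcal F$ using at most $C\Phi$ gradients and at most $h$ Hessians.*

*Proof.* During one outer iteration, the balls in Lemma 1 lie within $K^2/4$ of the point at which $B$ was obtained. Since $1+K^2/4\le K^2$, the lemma applies. It also applies when $B=0$ and $K^2\ge\kappa$.

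In an eigenvector step, $u^T\nabla^2f(x)u\le-3K^2/4$, so $f$ decreases by at least $(3/8-1/6)K^6$. Thus every completed outer iteration decreases $f$ by at least $K^2/64$. At most $64D/K^2+1$ outer iterations are begun, and the sweeps use at most $K(64D+1)$ gradients in total.

There are three useful choices.

1. With $K=\lceil\sqrt\kappa\rceil+1$ and $B=0$, the cost is $O(\sqrt\kappa D)$.
2. With $K=\lceil n^{1/3}\rceil+1$, form $B$ by symmetrizing forward differences of $g$ with increment $n^{-1/2}$. The error is at most $1/2$ in the Frobenius norm, and each matrix takes $n+1$ gradients. The cost is $O(n+n^{1/3}D)$.
3. If $h\ge1$, take $K=\lfloor8\sqrt{D/h}\rfloor+2$ and use exact Hessians. Since $64D/K^2<h$, at most $h$ are needed. The cost is $O(D\sqrt{D/h})$.

Finally, if $h\ge1$ and $n^{1/3}\le\sqrt{D/h}$, then $n\le n^{1/3}D$. The best of the available choices therefore costs $O(\Phi)$. □

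## 5. Linear Systems with a Wishart Matrix

We now prepare the linear systems used in the lower bound. A random operator $S$ on a $q$-dimensional Euclidean space is *Wishart with excess $s$* if it is distributed as $GG^T$, where $G$ is a $q\times(q+s)$ matrix of independent standard normal entries. Its density on the positive definite matrices is proportional to

$$(\det S)^{(s-1)/2}\exp(-\tfrac12\operatorname{tr}S). \tag{3}$$

For $a\ne0$, let $S/a$ be the restriction of $S-Saa^TS/(a^TSa)$ to $a^\perp$. The next lemma rests on classical calculations (see [14, Chapter 3]).

**Lemma 2.** *Let $S$ be Wishart with excess $s\geq 1$ in dimension $q\ge2$, and let $u$ be a fixed unit vector. Let $\zeta$ denote a standard normal vector in $u^\perp$.*

*(i) We have $Su=Yu+\sqrt Y\zeta$, where $Y\sim\chi^2_{q+s}$ is independent of $\zeta$. Given $Su$, the operator $S/u$ is Wishart with excess $s$.*

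*(ii) The vector $\eta=S^{-1}u$ equals $(u+y)/Y$, where $Y\sim\chi^2_{s+1}$ and $y\in u^\perp$ are independent. The vector $y$ is distributed as $\zeta/\sqrt{Y'}$, with $Y'\sim\chi^2_{s+2}$ independent of $\zeta$. Given $\eta$, the operator $S/\eta$ is Wishart with excess $s+2$.*

*Proof.* By rotational invariance, we may take $u$ to be the first coordinate vector.

For (i), let $a^T$ be the first row of $G$, and let $G_2$ contain the other rows. Then $Y=\|a\|^2$, $\zeta=G_2a/\|a\|$ and $S/u=G_2(I-aa^T/Y)G_2^T$. Given $a$, the last two are independent and have the stated laws.

For (ii), every positive definite $S$ can be written uniquely as

$$S=Yuu^T+\Pi^TT\Pi,\qquad \Pi=(\,-y\ \ \ I\,),$$

with $Y>0$, $y\in\mathbb R^{q-1}$ and $T$ positive definite of order $q-1$. Then $\eta=(u+y)/Y$, the null space of $\Pi$ is spanned by $\eta$, and $\det S=Y\det T$. The blocks of $S$ are $Y+y^TTy$, $-Ty$ and $T$, so the change of variables has Jacobian $\det T$. By (3), the density of $(Y,y,T)$ is proportional to

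$$Y^{(s-1)/2}e^{-Y/2}\,(\det T)^{(s+1)/2}\exp\bigl(-\tfrac12\operatorname{tr}(T\,\Pi\Pi^T)\bigr).$$

Put $\tilde T=(\Pi\Pi^T)^{1/2}T(\Pi\Pi^T)^{1/2}$. This is the matrix of $S/\eta$ in the orthonormal basis formed by the columns of $\Pi^T(\Pi\Pi^T)^{-1/2}$. The map $T\mapsto\tilde T$ has Jacobian $\det(\Pi\Pi^T)^{q/2}$, and $\det(\Pi\Pi^T)=1+\|y\|^2$. The density of $(Y,y,\tilde T)$ is therefore proportional to

$$Y^{(s-1)/2}e^{-Y/2}\cdot(1+\|y\|^2)^{-(q+s+1)/2}\cdot(\det\tilde T)^{(s+1)/2}e^{-\operatorname{tr}\tilde T/2}.$$

These three factors give the three stated laws. □

Fix positive integers $m$ and $r$, and let

$$d=24mr,\qquad W\text{ Wishart on }\mathbb R^d\text{ with excess }r. \tag{4}$$

Consider an observer who performs *products* $a\mapsto Wa$ and *solves* $a\mapsto W^{-1}a$. Each argument may depend on earlier results and on auxiliary random variables independent of $W$. The *record* consists of the results and auxiliary variables seen so far.

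Let $V$ be the span of the arguments of the products and the results of the solves. The record determines $V$ and the action of $W$ on $V$. Partition $W$ according to $V\oplus V^\perp$, and put

$$S=W_{22}-W_{21}W_{11}^{-1}W_{12},\qquad J=\begin{pmatrix}-W_{11}^{-1}W_{12}\\ I\end{pmatrix}.$$

The record determines $J$. Moreover $J^TJ\succeq I$, and

$$W^{-1}=\begin{pmatrix}W_{11}^{-1}&0\\0&0\end{pmatrix}+JS^{-1}J^T. \tag{5}$$

We call $\rho=J^Ta\in V^\perp$ the *residual* of a vector $a$. By (5),

$$\operatorname{dist}(W^{-1}a,V)=\|S^{-1}\rho\|. \tag{6}$$

Enlarging $V$ by a nonzero vector $u\in V^\perp$ performs one more step of Gaussian elimination. It replaces $S$ by $S/u$, and it replaces $\rho$ by

$$\rho_+=\rho-\frac{u^T\rho}{u^TSu}\,Su. \tag{7}$$

**Corollary 1.** *After fewer than $d-1$ operations, of which at most $k$ are solves, $S$ is conditionally Wishart given the record. Its excess is determined by the record and lies between $r$ and $r+2k$.*

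*Proof.* We use induction. A product with $a\in V$, or a solve with $J^Ta=0$, reveals nothing and leaves $V$ unchanged. Any other product reveals exactly $Su$ and adds $u$ to $V$, where $u$ is the normalized component of $a$ in $V^\perp$. By (5), any other solve reveals exactly $S^{-1}J^Ta$ and adds that vector to $V$. Lemma 2 applies conditionally in both cases. □

The corollary also covers an observer who decides from the record to stop early, since the unused operations may be taken to be products with the zero vector.

Next we show that no product can be expected to reduce a residual by much.

**Lemma 3.** *Suppose that $q=\dim V^\perp\ge4$ and that the current excess is $s$. Let $a$ be determined by the record and have residual $\rho\ne0$. After any one product, its residual $\rho_+$ satisfies*

$$\mathbb E\,\|\rho_+\|^{-2}\le\frac{q+s}{q-3}\,\|\rho\|^{-2},$$

*where the expectation is conditional on the record.*

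*Proof.* We first show that if $X$ is normal in $\mathbb R^k$, $k\ge3$, with mean $\mu$ and covariance $\sigma^2I$, then

$$\mathbb E\,\|X\|^{-2}\le\frac{k}{(k-2)(k\sigma^2+\|\mu\|^2)}. \tag{8}$$

It suffices to take $\sigma=1$. Then $\|X\|^2$ is distributed as $\chi^2_{k+2Z}$, where $Z$ is Poisson with mean $\|\mu\|^2/2$. The left side of (8) is thus $F=\mathbb E\,(k-2+2Z)^{-1}$, and

$$1=(k-2)F+\mathbb E\frac{2Z}{k-2+2Z}=(k-2)F+\|\mu\|^2\,\mathbb E\frac1{k+2Z}\ge(k-2)\Bigl(1+\frac{\|\mu\|^2}k\Bigr)F .$$

This proves (8).

If the product leaves $V$ unchanged, there is nothing to prove. Otherwise it adds a unit vector $u\in V^\perp$. Write $\rho=\theta u+\rho_\perp$ with $\rho_\perp\perp u$. We may assume $\theta\neq0$, since otherwise $\rho_+=\rho$. By (7) and Lemma 2(i), $\rho_+=\rho_\perp-\theta\zeta/\sqrt Y$. With $k=q-1$, inequality (8) gives

$$\mathbb E\bigl[\|\rho_+\|^{-2}\mid Y\bigr]\le\frac k{k-2}\cdot\frac{Y}{k\theta^2+Y\|\rho_\perp\|^2}.$$

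The right side is concave in $Y$, and $\mathbb EY=q+s\ge k$. Jensen's inequality completes the proof. □

Our right-hand sides will be multiples of $W^{-1}\xi$, with $\xi$ standard normal. This choice puts their weight on the small eigenvalues of $W$. The following lemma shows that each new system of this form is hard, whatever was learned from the earlier ones.

**Lemma 4.** *Let $r$ exceed a suitable absolute constant. Suppose that the record contains at most $2(r-1)$ solves and $2m(r-1)$ products. Let $\xi$ be standard normal in $\mathbb R^d$ and independent of $W$ and the record. The observer is given $\xi$ and $W^{-1}\xi$, and then performs at most $2m$ products. Given the initial record, with probability at least $1/3$ the final subspace $V$ satisfies*

$$\operatorname{dist}(W^{-2}\xi,V)\ge10^{-4}\,d^2r^{-7/2}.$$

*Proof.* At every stage, $q\ge d-4mr=20mr$ and $s\le5r$. By Chebyshev's inequality, the variables in Lemma 2(ii) therefore satisfy

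$$Y\le6r,\qquad\|y\|^2\ge d/(12r) \tag{9}$$

with probability $1-O(1/r)$.

Let $a=W^{-1}\xi$, and let $S$ and $J$ refer to the initial record. The vector $\rho_0=J^T\xi$ is normal with covariance $J^TJ\succeq I$. Hence $\|\rho_0\|^2\ge d/2$ with probability $1-O(1/r)$. Put $u=\rho_0/\|\rho_0\|$, and write $S^{-1}u=(u+y)/Y$. By (5), the residual of $a$ with respect to the initial subspace is

$$\bar\rho=a_0+\frac{\|\rho_0\|}{Y}J^TJy,$$

where $a_0$ depends only on the initial record, $\xi$ and $Y$.

The solve adds $u+y$ to $V$, and $S(u+y)=Yu$. By (7), the residual of $a$ becomes $\rho_1=\bar\rho-((u+y)^T\bar\rho)\,u$. Therefore

$$\|\rho_1\|\ge-u^T\rho_1=y^T\bar\rho\ge y^Ta_0+\|\rho_0\|\,\|y\|^2/Y .$$

Given the initial record, $\xi$ and $Y$, the law of $y$ is symmetric. So $y^Ta_0\ge0$ with probability at least $1/2$. Using (9), we conclude that

$$\|\rho_1\|\ge\frac{d^{3/2}}{72\sqrt2\,r^2}$$

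with probability at least $1/2-O(1/r)$.

Let $\rho_2$ be the residual of $a$ after the products. The factor in Lemma 3 is at most $1+(5r+3)/(20mr-3)\le1+1/(3m)$, and $(1+1/(3m))^{2m}<2$. By Markov's inequality, $\|\rho_2\|\ge\|\rho_1\|/4$ with conditional probability at least $7/8$.

Finally, apply (6), Lemma 2(ii) and (9) to the final record. With conditional probability $1-O(1/r)$,

$$\operatorname{dist}(W^{-1}a,V)\ge\frac{\|\rho_2\|}{6r}\sqrt{\frac d{12r}} .$$

The three estimates hold together with probability at least $7/16-O(1/r)\ge1/3$. They give the result, because $1728\sqrt{24}<10^4$. □

We normalize the systems by setting

$$A=\frac{60d}{r^2}W,\qquad b=\frac{r^{3/2}}{7d}W^{-1}\xi,\qquad \ell=\frac{720d^2}{r^2}=720(24m)^2,\qquad\tau=10^{-7}. \tag{10}$$

The inequality in Lemma 4 then implies

$$\operatorname{dist}(A^{-1}b,V)\ge10^{-4}/420>2\tau. \tag{11}$$

**Lemma 5.** *If $r\ge4$, then with probability at least $1-Ce^{-cr}$,*

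$$I\preceq A\preceq\ell I\qquad\text{and}\qquad\|b\|\le1. \tag{12}$$

*Proof.* Write $W=GG^T$. We use two bounds from [9, Propositions 10.1, 10.3 and 10.4]. For $t\ge1$,

$$\Pr\{\|G\|\ge\sqrt d+\sqrt{d+r}+t\}\le e^{-t^2/2},\qquad \Pr\Bigl\{\|G^\dagger\|\ge\frac{e\sqrt{d+r}}{r+1}\,t\Bigr\}\le t^{-(r+1)} .$$

Taking $t=\sqrt d$ in the first and $t=2$ in the second gives $r^2I/(60d)\preceq W\preceq12dI$ with the required probability.

By Lemma 2(ii), $\|W^{-1}\xi\|$ is distributed as $\|\xi\|(1+\|\zeta\|^2/Y')^{1/2}/Y$. Except with probability $Ce^{-cr}$, both $\|\xi\|^2$ and $\|\zeta\|^2$ are at most $2d$, and both $Y$ and $Y'$ are at least $r/2$. In that case $\|W^{-1}\xi\|\le7dr^{-3/2}$. □

## 6. Construction of the Objective Function

Let $N=2^H$ and $M=2^{H_0}$, where $1\le H_0\le H$. Divide the indices $1,\dots,N$ into consecutive *blocks* of length $M$. Draw an independent matrix (4) for each block and an independent standard normal vector $\xi_j$ for each index. Define $A_j$ and $b_j$ by (10), and let $z_j=A_j^{-1}b_j$. The matrices $A_j$ within a block are equal.

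The variables of our function are a vector $z\in\mathbb R^d$ and $2H$ *registers* $v_i,v_i'\in\mathbb R^{n_0}$, $1\le i\le H$. We write $\mathbf v$ for the list of all registers. They act as a binary counter that selects the system to be solved. The two registers of level $i$ have the length scale

$$w_i=2^{2i/3}+2^{\,i-|i-H_0|/3}.$$

We define $w_0$ by the same formula. The second term lengthens the registers near level $H_0$, so that the matrix can change slowly. We shall use the following properties:

$$2^{2i/3}\le w_i\le2^{i+1},\qquad w_i\le3w_{i-1},\qquad\sum_i2^{-i}w_i\le C,\qquad\sum_{i>H_0}w_i^{-k}\le CM^{-k}\quad(k=1,2,3). \tag{13}$$

Fix three smooth nonincreasing functions on $[0,\infty)$, each constant near zero, such that

- $\phi=1$ on $[0,1/5]$ and $\phi=0$ on $[2/5,\infty)$;
- $0\le\chi\le1$, $\ \chi'=-2$ on $[1/5,2/5]$, and $\chi=0$ on $[1/2,\infty)$;
- $0\le\beta\le5$, $\ \beta'=-2$ on $[2/5,2]$, and $\beta=0$ on $[3,\infty)$.

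Fix also a smooth $\psi:\mathbb R\to[0,8]$ with $0\le\psi'\le1$, such that $\psi'=1$ on $[-3,3]$ and $\psi'=0$ outside $[-4,4]$.

A *task* is a triple $(R,\gamma,\Lambda)$. Here $\Lambda$ is a number, $R$ is a smooth *reward* with values in $[0,\Lambda]$, and $\gamma$ is a smooth *gate* with values in $[0,1]$. The gate indicates that the task has been completed. The empty task is $\mathcal E=(0,1,0)$. The $j$th *leaf* is the task

$$R_j=\psi(b_j^Tz),\qquad\gamma_j=\phi\bigl(\|z-z_j\|/(5\tau)\bigr),\qquad\Lambda=8. \tag{14}$$

Let $(R^-,\gamma^-,\Lambda^-)$ and $(R^+,\gamma^+,\Lambda^+)$ be a first and a second task. Let $v$ be a register, of scale $w$, on which neither depends. Let $u$ be a unit vector, called a *key*, and put $t=\|v/w-u\|$. The *join* of the two tasks is

$$\begin{aligned}R&=(1-\phi(t))\bigl(R^-+w\beta(t)\gamma^-\bigr)+\phi(t)\bigl(\Lambda^-+5w+R^+\bigr)+w\chi(t),\\ \gamma&=\phi(t)\gamma^+,\qquad\Lambda=\Lambda^-+\Lambda^++6w.\end{aligned} \tag{15}$$

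It is again a task. Completing the first task activates the term containing $\beta$, which draws $v$ toward $wu$. When $v$ arrives there, the second task replaces the first.

The leaves are the tasks of level zero. To form the tasks of level $i$, divide those of level $i-1$ into consecutive pairs $\mathcal T,\mathcal T'$, and take

$$\operatorname{join}\bigl(\mathcal T,\ \operatorname{join}(\mathcal T',\mathcal E)\bigr). \tag{16}$$

The outer join uses $v_i$ and the inner join uses $v_i'$. We denote their distances by $t$ and $t'$. Every join has its own key, drawn independently and uniformly from $\{\pm n_0^{-1/2}\}^{n_0}$. The gate of (16) is $\phi(t)\phi(t')$. The purpose of the inner join is to make this gate vary only on the scale $w_i$.

We attach the matrix $A_j$ to the $j$th leaf. If $A$ and $A'$ are attached to $\mathcal T$ and $\mathcal T'$, we attach to (16) the matrix function

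$$(1-\phi(t))A+\phi(t)A'. \tag{17}$$

Let $R_*$, $\gamma_*$ and $A_*(\mathbf v)$ belong to the single task of level $H$. The objective function is

$$f(\mathbf v,z)=U(\mathbf v)+Q(\mathbf v,z)-R_*(\mathbf v,z), \tag{18}$$

where

$$U=\sum_{i=1}^H\frac{\|v_i\|^2+\|v_i'\|^2}{2w_i},\qquad Q=\frac\ell2\|z\|^2-\frac12\,\phi(\|z\|/\ell)\;z^T\bigl(\ell I-A_*(\mathbf v)\bigr)z .$$

For $\|z\|\le\ell/5$, we have $Q=\frac12z^TA_*z$.

For a scalar or matrix function $F$, let $|F|_k$ be the supremum of the norm of its $k$th directional derivative, over all points and all unit directions. For $k\le3$, polarization shows that $|F|_k$ bounds the full $k$th derivative up to an absolute factor. The functions $\phi(t)$, $\chi(t)$ and $\beta(t)$ are fixed smooth functions of $t^2$ with bounded support. As functions of $v$, they therefore satisfy $|\cdot|_k\le Cw^{-k}$ in every dimension.

**Lemma 6.** *Suppose that (12) holds for every $j$, and that $M=N$ or $M\ge\ell$. Then $f$ is infinitely differentiable and has bounded level sets. For an absolute constant $C_1\ge1$, its Hessian is $C_1$-Lipschitz, and*

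$$\|\nabla^2f\|\le C_1m^2,\qquad f(0)-\inf f\le C_1N .$$

*Moreover, $\|\nabla_zR_*\|\le C$ and $|A_*|_1\le C\ell/M$. If $M=N$, then $A_*$ is constant.*

*Proof.* The bounds of the tasks of level $i$ satisfy $\Lambda_i=2\Lambda_{i-1}+12w_i$. By (13), $\Lambda_i\le C2^i$. Since $I\preceq A_*\preceq\ell I$, we have $Q\ge\|z\|^2/2$. Hence $f$ has bounded level sets, and $f\ge-\Lambda_H$. Since $f(0)\le0$, the bound on the gap follows.

Every gate of level $i\ge0$ satisfies $|\gamma|_k\le Cw_i^{-k}$ for $k\le3$. If $R$ and $R'$ are the rewards of $\mathcal T$ and $\mathcal T'$, the reward of (16) has the form

$$\pi R+\pi'R'+E,\qquad\pi=1-\phi(t),\quad\pi'=\phi(t)(1-\phi(t')). \tag{19}$$

The weights are nonnegative, and $\pi+\pi'\le1$. The remainder $E$ is a sum of six terms. Each is a coefficient of size at most $C2^i$, multiplied by fixed functions of $t$ and $t'$ and possibly by a gate of level $i-1$. Hence $|E|_k\le C2^iw_i^{-k}$.

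Let $\mu_k(i)$ be the largest value of $|R|_k$ at level $i$. Then $\mu_k(0)\le C$, and the product rule applied to (19) gives

$$\mu_k(i)\le\mu_k(i-1)+C\sum_{l=1}^{k-1}w_i^{-l}\mu_{k-l}(i-1)+C2^iw_i^{-k}.$$

We now use $w_i\ge2^{2i/3}$. For $k=1$ we obtain $\mu_1(i)\le C2^{i/3}$. The increments of $\mu_2$ are then at most $C2^{-i/3}$, so $\mu_2\le C$. The increments of $\mu_3$ are at most $C2^{-2i/3}$, so $\mu_3\le C$.

For $i\ge2$, none of $\pi$, $\pi'$ and $E$ depends on $z$. It follows that $\|\nabla_zR_*\|\le\mu_1(1)\le C$.

Let $a_k(i)$ be the largest value of $|A|_k$ at level $i$. Then $a_0(i)\le\ell$. The matrices of level at most $H_0$ are constant, and (17) gives

$$a_k(i)\le a_k(i-1)+C\sum_{l=1}^kw_i^{-l}a_{k-l}(i-1).$$

Summing over $i>H_0$, and using (13) and induction on $k$, we obtain $|A_*|_k\le C\ell M^{-k}$.

Thus $A_*/\ell$ has bounded derivatives through order three with respect to $\mathbf v/\ell$. In the variables $(\mathbf v/\ell,z/\ell)$, the second term of $Q$ is $\ell^3$ times a function with bounded derivatives through order three. Therefore $|Q|_2\le C\ell$ and $|Q|_3\le C$. Finally, $U$ is quadratic with $|U|_2\le1$, and $\ell\le Cm^2$. □

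We next show that the gradient can be small only where the last gate is open.

**Lemma 7.** *There is an absolute constant $C_2\ge1$ with the following property. Suppose that (12) holds for every $j$, that $\ell\ge C_2$, and that $M=N$ or $M\ge C_2\ell$. Then $\gamma_*=1$ at every point where $\|\nabla f\|\le\tau$.*

*Proof.* Consider a point with $\|\nabla f\|\le\tau$. Since $\phi'\le0$ and $A_*\preceq\ell I$, we have $z^T\nabla_zQ\ge2Q\ge\|z\|^2$. Therefore

$$\|z\|\le\|\nabla_zQ\|\le\tau+\|\nabla_zR_*\|\le C .$$

If $C_2$ is large, it follows that $\|z\|<\ell/5$ and $\|\nabla_{\mathbf v}Q\|\le\frac12\|z\|^2|A_*|_1\le1/2$. Hence

$$\|\nabla_v(U-R_*)\|<1\qquad\text{for every register }v. \tag{20}$$

Assume that $\gamma_*<1$ at this point. Call a task *active* if it has two properties. First, its gate is less than one at the point. Second, for some number $\nu\ge0$, the functions $R_*$ and $R+\nu\gamma$ have the same partial gradients there, with respect to $z$ and all registers used in that task. The top task is active, with $\nu=0$. We claim that every active join has an active argument.

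In (15), the second bracket is at least as large as the first. Hence

$$\partial_t(R+\nu\gamma)\le w\bigl((1-\phi)\beta'\gamma^-+\chi'\bigr)\le0 .$$

If $t>0$, let $e=(v/w-u)/t$, a unit vector. Since $\nabla_vU=v/w=te+u$, we obtain

$$e^T\nabla_v(U-R_*)\ge t-1-(1-\phi(t))\beta'(t)\gamma^--\chi'(t).$$

The right side is at least one if $1/5\le t\le2/5$, if $t\ge2$, or if $2/5<t<2$ and $\gamma^-=1$. By (20), only two cases remain.

- If $t<1/5$, then $\phi=1$ nearby. So $\gamma=\gamma^+$, and $R-R^+$ depends only on $v$. The second argument is active.
- If $t>2/5$ and $\gamma^-<1$, then $\phi=0$ nearby. The first argument is active, with multiplier $w\beta(t)$.

This proves the claim. The empty task is never active, so the descent ends at a leaf $j$. At each join on the way, $\phi$ equals zero or one and selects the argument we followed. Hence $A_*=A_j$ at the point, and

$$\nabla_zf=A_j(z-z_j)+\bigl(1-\psi'(b_j^Tz)\bigr)b_j-\nu\nabla\gamma_j .$$

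Since $\gamma_j<1$, we have $\|z-z_j\|>\tau$. The gate $\gamma_j$ is nonincreasing in the direction $z-z_j$. Taking the component in that direction gives

$$\|\nabla_zf\|\ge\|z-z_j\|-\bigl(1-\psi'(b_j^Tz)\bigr).$$

If $\|z-z_j\|\ge2$, the right side is at least one. Otherwise $|b_j^Tz|\le3$, because $\|z_j\|\le\|b_j\|\le1$. Then $\psi'=1$, and the right side exceeds $\tau$. Both cases contradict $\|\nabla f\|\le\tau$. □

## 7. The Lower Bound

It remains to show that a method cannot open the last gate quickly. Fix a leaf $j$. At each level, exactly one join contains this leaf in its first argument. We call these $H$ joins, and their keys, *pending* for $j$. A point is *$j$-safe* if $\|z-z_j\|>2\tau$ and $t>1/2$ for every pending join.

Define $f_j$ by the construction of Section 6 with two changes. Replace $\gamma_j$ by zero. For every pending join, replace $\phi(t)$, $\chi(t)$ and $\beta(t)$ by zero in (15) and (17).

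**Lemma 8.** *Near every $j$-safe point, $f=f_j$ and $\gamma_*=0$. The function $f_j$ is determined by $A_1,\dots,A_j$, by $b_1,\dots,b_j$, by $z_1,\dots,z_{j-1}$, and by the keys of those joins whose first argument contains only leaves before $j$. If all these data except the matrix of the current block are known, then two products with that matrix determine $f_j$ and $\nabla f_j$ along any line.*

*Proof.* Follow the path from leaf $j$ to the top task. Near a $j$-safe point, $\gamma_j=0$. At a pending join, $\phi(t)=\chi(t)=0$, and the term containing $\beta$ vanishes because the gate of the first argument does. The new gate is zero. At every other join on the path, the formula is unchanged, and the new gate is a multiple of the vanishing gate of the second argument. The first assertion follows by induction.

In $f_j$, the key and the second argument of each pending join have been removed. Every remaining task off the path lies within the first argument of a join whose second argument contains $j$. This proves the second assertion.

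With the vectors $b_i$ and $z_i$ regarded as data, the current matrix enters $f_j$ only through $z^TA_jz$, multiplied by a known function. On a line, $A_jz$ is determined by two products. □

**Lemma 9.** *Let $r$ be as in Lemma 4, and suppose that $N\ge8$, $M\le r$ and $hM\le N/8$. Apply any deterministic method with at most $h$ Hessian requests to the random function (18). With probability at least*

$$1-e^{-N/72}-4HNm\,e^{-3n_0/16}, \tag{21}$$

*the gate $\gamma_*$ vanishes on the lines of its first $mN/8$ calls.*

*Proof.* We may extend the method so that it keeps making calls after any sequence of replies, while never requesting more than $h$ Hessians. We run it in a simulation with phases $j=1,\dots,N$. Phase $j$ treats successive calls by the following rules.

(a) If the line contains a point with $\|z-z_j\|\le2\tau$, the phase ends. The call passes unanswered to the next phase.

(b) Otherwise the call is answered from $f_j$. If it requested a Hessian, the phase ends, and the remaining phases of the block are omitted.

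(c) The phase ends when it has answered $m$ calls.

We say that a phase is *lost* if it ends by rule (a). We claim that each phase is lost with conditional probability at most $2/3$, given the earlier phases.

An omitted phase is not lost, so suppose that phase $j$ is run. No Hessian request has then been answered in its block. Regard the keys, the matrices of earlier blocks and the vectors $\xi_i$, $i<j$, as auxiliary variables. By Lemma 8, each earlier phase $i$ of the current block can be carried out with two solves, which give $b_i$ and $z_i$, and at most $2m$ products. There are at most $M-1\le r-1$ such phases. The past is thus determined by a record that satisfies the hypothesis of Lemma 4.

Now imagine running phase $j$ without rule (a). If a Hessian is requested, perform the two products for that line and stop. This experiment does not use $z_j$. It needs only $\xi_j$, the solve that gives $b_j$, and at most $2m$ products. The $z$-components of all its lines lie in the final subspace $V$. By Lemma 4 and (11), $\operatorname{dist}(z_j,V)>2\tau$ with conditional probability at least $1/3$. In that event the actual phase meets the same lines, and rule (a) never applies. This proves the claim.

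The number of phases that are not lost therefore dominates a binomial variable with parameters $N$ and $1/3$. By Hoeffding's inequality, it is at least $N/4$, except with probability $e^{-N/72}$. At most $hM\le N/8$ phases are ended or omitted because of Hessian requests. Every other phase that is not lost answers $m$ calls. Outside the exceptional event, the simulation thus answers at least $mN/8$ calls.

We finally compare the simulation with the true run. By Lemma 8, a key $u$ that is pending for $j$ does not occur in $f_1,\dots,f_j$. It is therefore independent of the lines answered in phase $j$.

The component of such a line in the register of $u$ lies in a subspace of dimension at most two. If $t\le1/2$ somewhere on the line, the projection of $u$ onto this subspace has squared norm at least $3/4$. One of its coordinates in an orthonormal basis then has magnitude at least $\sqrt{3/8}$. By Hoeffding's inequality, this has probability at most $4e^{-3n_0/16}$.

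There are $N$ phases, each with at most $m$ answers and $H$ pending keys. Except with probability $4HNm\,e^{-3n_0/16}$, every line answered in phase $j$ therefore consists of $j$-safe points, for every $j$. By Lemma 8, all the simulated answers are then the true ones, and $\gamma_*=0$ on all these lines. □

We can now choose the parameters and state the main result.

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ for which the following holds. Let $D$, $\kappa$ and $\Phi$ be given by (1) and (2), and suppose that*

$$\kappa\ge C_0,\qquad D\ge C_0(1+h),\qquad n\ge C_0(\log D)^2. \tag{22}$$

*Consider any randomized method that makes at most $c_0\Phi$ calls, of which at most $h$ request a Hessian. There is an infinitely differentiable $f\in\mathcal F$, with bounded level sets, on which the method outputs an $\epsilon$-stationary point with probability less than $1/2$.*

*Proof.* Let $c_1=(\tau/C_1)^{3/2}$, and let $N=2^H$ be the largest power of two not exceeding $c_1D$. For a small absolute constant $c_2$, put

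$$m=\lfloor c_2\Phi/D\rfloor,\qquad r=\lfloor n/(48m)\rfloor,\qquad n_0=\lfloor n/(4H)\rfloor .$$

We fix $c_2$ first and $C_0$ afterward. By (22), a large $C_0$ makes both $m$ and $N$ as large as we wish. In particular, $\ell\ge C_2$. Let $M$ be the smaller of $N$ and the least power of two that is at least $C_2\ell$. Then $M\le\min(D,C_3m^2)$ for an absolute constant $C_3$.

By (2), either $m\le2c_2n/D$ or $m\le2c_2n^{1/3}$. Accordingly, $Mm\le2c_2n$ or $Mm\le8C_3c_2^3n$. For small $c_2$, we conclude that

$$M\le r\qquad\text{and}\qquad r\ge\min(D,n^{2/3}).$$

If $h\ge1$, then $hM\le C_3c_2^2D\le N/8$ for small $c_2$. The parameter conditions of Lemmas 6, 7 and 9 are therefore met.

The function (18) has $d+2Hn_0\le n$ variables. We add half the squared norm of any remaining variables. This known term does not affect the conclusions of those lemmas.

By Lemma 5, condition (12) holds for all $j$ except with probability $CNe^{-cr}$. Since $r\ge\min\{D,(\log D)^{4/3}\}$, this probability is at most $1/10$ when $C_0$ is large. Also, (22) gives $n_0\ge\sqrt{C_0n}/8-1$, whereas $\log(4HNm)\le C\sqrt n$. The probability (21) is therefore at least $9/10$ when $C_0$ is large.

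We now rescale. Put

$$\hat f(x)=\frac{\epsilon\sigma}\tau f(x/\sigma),\qquad\sigma=\sqrt{\frac{C_1\epsilon}{\tau L_2}} .$$

Suppose that (12) holds for all $j$. By Lemma 6, the Hessian of $\hat f$ is $L_2$-Lipschitz, and

$$\|\nabla^2\hat f\|\le\sqrt{C_1/\tau}\;m^2\sqrt{L_2\epsilon}\le L_1,\qquad \hat f(0)-\inf\hat f\le\frac{N\epsilon^{3/2}}{c_1\sqrt{L_2}}\le\Delta .$$

The first bound uses $m^2\le c_2^2\kappa$ and a small $c_2$. Thus $\hat f\in\mathcal F$. Its $\epsilon$-stationary points correspond to the $\tau$-stationary points of $f$, and at these points $\gamma_*=1$ by Lemma 7.

Since $mN\ge c\Phi$, we may choose $c_0$ so that $c_0\Phi+1\le mN/8$. Count the output of the method as one further call. Apply Lemma 9 for each value of the seed. The probability that (12) holds for all $j$ and the method succeeds is at most $1/10$. Condition (12) holds for all $j$ with probability at least $9/10$. Hence there is a realization $\hat f\in\mathcal F$ on which the method succeeds with probability at most $1/9$. □

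Theorems 1 and 2 together show that, under (22), the optimal number of calls is $\Theta(\Phi)$. They also settle the case in which the Hessian is available but expensive.

**Corollary 2.** *Suppose that a call costs one unit and a Hessian costs $\lambda$ further units. Assume that $n\ge C_0(\log D)^2$ and that $C\le\lambda\le\min\{n,\kappa^{3/2},D^{3/2}\}$ for a sufficiently large absolute constant $C$. The least budget with which a method can find an $\epsilon$-stationary point of every $f\in\mathcal F$, with probability at least $1/2$, is $\Theta(\lambda^{1/3}D)$.*

*Proof.* Take $h=\lceil D\lambda^{-2/3}\rceil$. Then (22) holds, and $\Phi$ and $\lambda h$ are both of order $\lambda^{1/3}D$. Theorem 1 gives the upper bound. A method with budget at most $\lambda^{1/3}D$ can request at most $h$ Hessians, so Theorem 2 gives the lower bound. □

## 8. Conclusion

Under the conditions (22), we have determined the worst-case cost of finding a stationary point of a function with a Lipschitz continuous Hessian, up to absolute constants. Without Hessians, and for $\kappa\ge n^{2/3}$, the cost is of order $n+n^{1/3}D$. Randomization, Hessian-vector products and exact line searches do not reduce this order. In particular, the lower bound applies to the number of iterations of the combined trust-region line-search algorithms of [8], whatever quasi-Newton update they use.

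We have made no attempt to obtain realistic constants, and the lower bound does not cover dimensions below a constant multiple of $(\log D)^2$. The method that attains the factor $n^{1/3}$ uses finite differences. Our results do not decide whether a method based only on a classical secant update, such as BFGS or SR1, can attain it.

## References

1. D. Adil, B. Bullins, A. Sidford, and C. Zhang. Balancing gradient and Hessian queries in non-convex optimization. In *Advances in Neural Information Processing Systems*, 2025.
2. M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In *Conference on Learning Theory*, 2020.
3. S. Bubeck and D. Mikulincer. How to trap a gradient flow. In *Conference on Learning Theory*, 2020.
4. Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 184:71–120, 2020.
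5. Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points II: first-order methods. *Math. Program.*, 185:315–355, 2021.
6. F. E. Curtis, D. P. Robinson, and M. Samadi. A trust region algorithm with a worst-case iteration complexity of $O(\epsilon^{-3/2})$ for nonconvex optimization. *Math. Program.*, 162:1–32, 2017.
7. N. Doikov and G. N. Grapiglia. First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians. arXiv:2309.02412, 2023.
8. E. M. Gertz. A quasi-Newton trust-region method. Preprint ANL/MCS-P873-0201, Argonne National Laboratory, 2001, revised 2003.
9. N. Halko, P. G. Martinsson, and J. A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Rev.*, 53:217–288, 2011.
10. R. Jiang, A. Mokhtari, and F. Patitucci. Improved complexity for smooth nonconvex optimization: a two-level online learning approach with quasi-Newton methods. In *ACM Symposium on Theory of Computing*, 2025.
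11. H. Li and Z. Lin. Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. *J. Mach. Learn. Res.*, 24, 2023.
12. N. Marumo and A. Takeda. Universal heavy-ball method for nonconvex optimization under Hölder continuous Hessians. arXiv:2303.01073, 2023.
13. A. Mokhtari and F. Patitucci. Improved gradient complexity for quasi-Newton proximal extragradient methods via certified curvature reuse. arXiv:2610.40608, 2026.
14. R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
15. Yu. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.*, 108:177–205, 2006.
16. T. Steihaug. The conjugate gradient method and trust regions in large scale optimization. *SIAM J. Numer. Anal.*, 20:626–637, 1983.
17. S. A. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 3:60–80, 1993.
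18. H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245, 2026.
19. *Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization.* Preprint, arXiv:2612.42959.
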